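\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\sav}{\mathsf{sav}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\avg}{\operatorname*{avg}}

\begin{document}

\title{Hardness of Inter-Neuron Factoring via Pairwise Uniform Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the problem of sharing counting units among the neurons of one layer of a Binarized Neural Network (BNN). Cheng, N\"uhrenberg, Huang and Ruess showed that finding an optimal factoring is NP-hard, and that it admits no PTAS unless SAT can be decided in randomized time $2^{n^\epsilon}$ for every $\epsilon>0$. Their second result rests, through maximum edge biclique, on Khot's quasi-random PCP. We derive both results from one elementary reduction, using no outside theorem except the NP-completeness of 3SAT. The proof applies to a single factoring in a fully connected layer, and a deterministic PTAS yields a deterministic algorithm for SAT.
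\end{abstract}

\section{Introduction}

Binarized Neural Networks restrict weights and signals to $\pm1$, so that a neuron does little more than count. Neurons whose weights agree on some inputs can share the circuit that counts over those inputs. Cheng, N\"uhrenberg, Huang and Ruess~\cite{CNHR} call this \emph{factoring} and use it to speed up SAT-based verification. They search for factorings heuristically, and their key theoretical result explains why: an optimal factoring is NP-hard to find, and there is no polynomial time approximation scheme (PTAS) unless SAT has randomized subexponential algorithms~\cite[Theorems 2 and 3]{CNHR}.

The argument in~\cite{CNHR} is short because it imports the corresponding results for maximum edge biclique~\cite{Peeters,AMS}. The inapproximability of that problem is in turn derived from Khot's quasi-random PCP~\cite{Khot}. A reader who wants a complete proof must therefore work through that construction, which combines the hardness of the minimum distance of codes, sum-check, low-degree testing and a Fourier-analytic inner verifier.

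In this paper we prove both results directly from 3SAT. Quasi-randomness can be replaced by a much cheaper property: any two queries of a random test are independent and uniform. To see why, read the answers to a test as the binary digits of an integer $L$, and let $\varphi(L)\in\{0,1\}$ be the verdict. Whatever $\varphi$ is, $L^2+\varphi(L)$ is convex. Up to a constant it is therefore a sum of terms $\max(L,\theta)$, and a layer can express such a term as a choice between $L$ neurons and $\theta$ inputs. The added $L^2$ does no harm. By pairwise uniformity its average depends only on the fraction of ones in the tested table, and the saving of a factoring, being a product, holds that fraction near $1/2$.

NP-hardness follows by testing all triples of variables. Inapproximability follows by testing one polynomial identity over $\F$, for which we adapt an arithmetization of Amireddy et al.~\cite{ABSSW}. The textbook degree test and self-corrector over $\F$ already make pairwise uniform queries. We need neither the PCP theorem nor Fourier analysis nor gap amplification.

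Section~\ref{sec.prelim} fixes the terminology. Section~\ref{sec.hard} gives the reduction (Section~\ref{sec.reduction}) and the tests to which it is applied (Section~\ref{sec.tests}). Section~\ref{sec.related} discusses earlier work and the origin of each ingredient, and Section~\ref{sec.concl} concludes. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec.prelim}

We view a fully connected BNN layer as a $\pm1$ matrix with one row per neuron and one column per input. Biases play no role.

\begin{definition}[factoring and saving~\cite{CNHR}]
A \emph{factoring} is a pair $(I,J)$, where $I$ is a set of at least two rows and $J$ is a set of columns, each of which is constant on $I$. Its \emph{saving} is $\sav(I,J)=(|I|-1)\,|J|$.
\end{definition}

The \emph{$k$-factoring optimization problem} asks for $k$ factorings that share no matrix entry and have maximum total saving. As in~\cite{CNHR}, we prove hardness already for $k=1$, and we write $\opt$ for the largest saving of one factoring. A PTAS returns, for each fixed $\rho>0$ and in polynomial time, a factoring with saving at least $(1-\rho)\,\opt$.

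\begin{definition}[test system]
A \emph{test system} of arity $d\ge2$ consists of a set $V$ of $N$ positions and a list of $M$ tests. A test $e$ has queries $v_{e,0},\dots,v_{e,d-1}\in V$, not necessarily distinct, and a predicate $\varphi_e:\{0,\dots,2^d-1\}\to\{0,1\}$. A \emph{table} $f:V\to\{0,1\}$ \emph{passes} $e$ if $\varphi_e(L_e(f))=1$, where
\[
L_e(f)=\sum_{i=0}^{d-1}2^i f(v_{e,i}).
\]
The fraction of tests that $f$ fails is $\rej(f)$. A table is \emph{balanced} if it equals $1$ on exactly half of $V$. The system is \emph{pairwise uniform} if, for all $i\ne j$ and a uniformly random test $e$, the pair $(v_{e,i},v_{e,j})$ is uniform on $V^2$.
\end{definition}

A function on $\F^r$ with values in $\F$ is identified with its unique multilinear polynomial. Its degree is the degree of that polynomial.

\section{Hardness of Factoring via Local Tests}\label{sec.hard}

\subsection{From tests to factoring}\label{sec.reduction}

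Fix a pairwise uniform test system and a positive integer $g$, and put
\[
q=2^d,\qquad C=4q^2,\qquad W=2gC^2 .
\]
For a test $e$, consider the increments of $L^2+\varphi_e(L)$:
\[
\Delta_{e,\theta}=2\theta+1+\varphi_e(\theta+1)-\varphi_e(\theta)\in[2\theta,\,2\theta+2]
\qquad(0\le\theta\le q-2).
\]
They are nonnegative and nondecreasing in $\theta$. With $\Delta_{e,-1}=0$, the integers $c_{e,\theta}=\Delta_{e,\theta}-\Delta_{e,\theta-1}$ are thus nonnegative, and their sum is at most $2q-2$. For $0\le L\le q-1$ we have
\begin{equation}\label{eq.convex}
S_e(L):=\sum_{\theta=0}^{q-2}c_{e,\theta}\max(L,\theta)=L^2+\varphi_e(L)+\kappa_e ,
\end{equation}
because both sides grow by $\Delta_{e,L}$ from $L$ to $L+1$. The constant $\kappa_e=S_e(0)-\varphi_e(0)$ lies in $[-1,2q^2]$. Table~\ref{tab.xor} shows an example.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$L$ & \ 0\ \ & \ 1\ \ & \ 2\ \ & \ 3\ \ \\ \hline
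$\varphi(L)$ & 0 & 1 & 1 & 0\\ \hline
$L^2+\varphi(L)$ & 0 & 2 & 5 & 9\\ \hline
$2\max(L,0)+\max(L,1)+\max(L,2)$ & 3 & 5 & 8 & 12\\ \hline
\end{tabular}
\vspace{1mm}
\caption{Equation~\eqref{eq.convex} for the XOR of two answers. Here $\kappa=3$.}
\label{tab.xor}
\end{table}

The layer is built as follows. Some rows and columns carry a position as their label.
\begin{enumerate}
\item For each $v\in V$, create $2WM/N$ \emph{main rows} and $2WM/N$ \emph{main columns}, all labelled $v$. (Pairwise uniformity implies that $N$ divides $M$.)
\item For each test $e$ and each $\theta\in\{0,\dots,q-2\}$, create $c_{e,\theta}$ \emph{gadgets}. Each gadget has $\theta$ unlabelled columns and $q-1$ rows, namely $2^i$ rows labelled $v_{e,i}$ for each $i$.
\item Create one unlabelled \emph{extra row}.
\item Give an entry weight $-1$ if its row and column have the same label or belong to the same gadget. Give all other entries weight $+1$.
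\end{enumerate}
The gadgets of one test have at most $(2q-2)(2q-3)\le C$ rows and columns in total. The extra row cancels the $-1$ in the saving, as it does in~\cite{CNHR}.

\begin{lemma}[reduction]\label{lem.reduction}
Given a pairwise uniform test system with $N\ge8$ and a positive integer $g$, the layer above and a number $T>0$ can be computed in time polynomial in $M$, $2^d$ and $g$, such that the following holds with $\rho=1/(128\cdot16^d g^2)$.
\begin{enumerate}
\item[(a)] If some balanced table passes all tests, then $\opt\ge T$.
\item[(b)] If every table $f$ has $\rej(f)\ge1/g$, then $\opt\le(1-\rho)T$.
\end{enumerate}
\end{lemma}

For exact optimization, $g$ may be polynomially large. It is then enough to inspect a truth assignment at three random places.

\begin{theorem}[Hardness of factoring optimization]\label{thm.np}
Optimal $k$-factoring is NP-hard, already for $k=1$ and a fully connected layer.
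\end{theorem}

\subsection{Tests of subexponential size}\label{sec.tests}

To rule out a PTAS we need $d$ and $g$ to be constant, but we can afford subexponentially many tests. We first express satisfiability by one identity for a polynomial of constant degree.

Fix an integer $s\ge1$ and put $D=3s^2$. Let $\Phi$ be a nonempty 3CNF formula with at most $n$ variables and at most $n$ clauses, where $n\ge2$. By repeating literals we may assume that each clause has exactly three. Put $m=\lceil n^{1/s}\rceil$, and split the coordinates of $x\in\F^{sm}$ into $s$ blocks of length $m$. Let $h(x)$ be the vector of all products of two distinct coordinates from the same block, followed by one coordinate that is always $0$. The set
\[
H=\{x:h(x)=0\}
\]
consists of the vectors with at most one $1$ per block, so $|H|=(m+1)^s\ge n$.

Call a monomial \emph{crowded} if it contains two variables from one block. Crowded monomials vanish on $H$, and all other monomials have degree at most $s$. Hence every function $H\to\F$ extends to a polynomial of degree at most $s$: extend it arbitrarily and delete the crowded monomials.

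Name the variables of $\Phi$ by distinct points of $H$. Also attach a clause to every $x\in H$, so that each clause is used at least once. For $j=1,2,3$, let $u_j(x)\in H$ be the variable of the $j$-th literal of that clause. Let $\sigma_j(x)$ be $1$ if the literal is positive and $0$ otherwise. An assignment $A:H\to\F$ violates the clause at $x$ exactly when $\prod_j(A(u_j(x))+\sigma_j(x))=1$. Extend $\sigma_j$ and each coordinate of $u_j$ to polynomials of degree at most $s$ on $\F^{sm}$.

Let $V=\F^r$ with $r=sm+s\binom m2+1$. We write its points as $(x,y)$, where $y$ has the length of $h(x)$. For $F:V\to\F$ define
\begin{equation}\label{eq.residual}
R_F(x)=F(x,h(x))+F(x,0)+\prod_{j=1}^3\bigl(F(u_j(x),0)+\sigma_j(x)\bigr).
\end{equation}

\begin{lemma}[one identity]\label{lem.identity}
If $\Phi$ is satisfiable, then some balanced $F$ of degree at most $D$ has $R_F\equiv0$. If $\Phi$ is unsatisfiable, then every $F$ of degree at most $D$ has $\Pr_x[R_F(x)=1]\ge2^{-3sD}$.
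\end{lemma}

The five points at which~\eqref{eq.residual} evaluates $F$ are neither uniform nor independent, and an arbitrary table need not have low degree. Self-correction repairs both defects. Put $K=2^{D+1}$. For a table $f$, a point $p\in V$ and an $r\times(D+1)$ matrix $Y$ over $\F$, let
\[
f_Y(p)=\sum_{\omega\in\F^{D+1}\setminus\{0\}}f(p+Y\omega).
\]
The next lemma is a form of the degree test of Alon et al.~\cite{AKKLR}. We include its proof.

\begin{lemma}[self-correction]\label{lem.correct}
Let $\delta=\Pr_{p,Y}[f_Y(p)\ne f(p)]$, for uniform and independent $p$ and $Y$.
\begin{enumerate}
\item[(a)] $\delta=0$ if and only if $f$ has degree at most $D$.
\item[(b)] If $\delta<1/(3K^2)$, then there is an $F$ of degree at most $D$ such that $\Pr_Y[f_Y(p)\ne F(p)]\le2K\delta$ for every $p\in V$.
\end{enumerate}
\end{lemma}

The test system for $\Phi$ has one test for every choice of $x\in\F^{sm}$, $p\in V$ and matrices $Y_0,\dots,Y_5$. With $p_1=(x,h(x))$, $p_2=(x,0)$ and $p_{2+j}=(u_j(x),0)$, a table $f$ passes if both of the following hold:
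\begin{align}
f_{Y_0}(p)&=f(p),\label{eq.t1}\\
f_{Y_1}(p_1)+f_{Y_2}(p_2)&=\prod_{j=1}^3\bigl(f_{Y_{2+j}}(p_{2+j})+\sigma_j(x)\bigr).\label{eq.t2}
\end{align}
The arity is $d=6K-5$, which depends only on $s$.

\begin{lemma}[tests for 3SAT]\label{lem.tests}
For fixed $s$, this system is pairwise uniform and can be built in time $2^{O(n^{2/s})}$. If $\Phi$ is satisfiable, then some balanced table passes all tests. Otherwise every table $f$ has $\rej(f)\ge1/g$, where $g=11K^2\,2^{3sD}$.
\end{lemma}

Feeding these tests into Lemma~\ref{lem.reduction} gives a gap that does not depend on $n$.

\begin{theorem}[Hardness of approximation]\label{thm.ptas}
Suppose that $k$-factoring has a PTAS, even just for $k=1$ and fully connected layers. Then for every $\epsilon>0$, SAT instances of size $n$ can be decided in time $2^{n^\epsilon}$. The algorithm is deterministic if the PTAS is, and probabilistic if the PTAS is probabilistic.
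\end{theorem}

\section{Related Work}\label{sec.related}

Theorems~\ref{thm.np} and~\ref{thm.ptas} are Theorems 2 and 3 of~\cite{CNHR}, with two small gains. The reduction there encodes a missing edge of a graph by a missing connection, whereas our layers are fully connected. Also, our reduction uses no randomness.

For maximum edge biclique, NP-hardness is due to Peeters~\cite{Peeters}, and Manurangsi~\cite{Man26} recently gave a direct reduction from 3SAT. Inapproximability was shown by Feige~\cite{Feige} assuming that random 3SAT is hard to refute, by Feige and Kogan~\cite{FK} assuming that 3SAT needs time $2^{n^{3/4+\epsilon}}$ for some $\epsilon>0$, and by Manurangsi~\cite{Man17} assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The closest earlier proof is that of Amb\"uhl, Mastrolilli and Svensson~\cite{AMS}, which starts from Khot's PCP~\cite{Khot} and works under the assumption used in~\cite{CNHR}. Hair and Sahai~\cite{HS} adapt quasi-random PCPs to obtain a deterministic reduction to a densest sub-hypergraph problem. For the neighbouring densest $k$-subgraph problem, Rashkovits~\cite{Rash} derives constant-factor NP-hardness, conditional on statements from a 2026 preprint on sparsest cut.

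The algebra in Section~\ref{sec.tests} is adapted from earlier work. The set $H$, and the device of replacing generators of its ideal by new variables, come from the constant-query PCP of size $2^{n^\epsilon}$ of Amireddy, Behera, Srinivasan, Sudan and Willumsgaard~\cite{ABSSW}, which builds on Ben-Sasson and Sudan~\cite{BS}. We specialize it to $\F$ and merge its oracles into one balanced table. Lemma~\ref{lem.correct} follows Alon et al.~\cite{AKKLR} and the self-correction method of Rubinfeld and Sudan~\cite{RS}.

Our contribution is Lemma~\ref{lem.reduction}, with the observation that it allows such an ordinary PCP to take the place of a quasi-random one. We have not found this reduction in the literature, but its parts have precedents. Feige~\cite{Feige} exploits the pairwise statistics of random clauses. Making a set function submodular or supermodular by adding a strictly concave or convex term is a known device~\cite{IB}. So is writing a concave function of a weighted sum as a sum of threshold terms~\cite{SK}.

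\section{Conclusions}\label{sec.concl}

Both hardness results for inter-neuron factoring follow from the convexity of $L^2+\varphi(L)$, applied to two pairwise uniform test systems. The predicates of the tests are arbitrary, so no specially designed inner verifier is needed.

The gap behind Theorem~\ref{thm.ptas} is tiny and depends on $\epsilon$, and the reduction takes subexponential time. We do not rule out a PTAS under $\mathrm{P}\ne\mathrm{NP}$ alone. By Lemma~\ref{lem.reduction}, that would follow from a polynomial-time construction with the other properties in Lemma~\ref{lem.tests} and with constant $d$ and $g$.

\section*{Appendix - Proofs}

\subsubsection*{Proof of Lemma~\ref{lem.reduction}.}
Let $f$ be a table whose fraction of ones is $\mu$. By pairwise uniformity,
\[
\avg_e L_e(f)^2=Q(\mu):=\mu\sum_i4^i+\mu^2\sum_{i\ne j}2^{i+j}.
\]
On $[0,1]$ we have $0\le Q\le(q-1)^2$ and $0\le Q'\le2(q-1)^2\le C/2$. Put
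\[
\beta=Q(1/2)+1+\avg_e\kappa_e,\qquad T=M^2(W^2+W\beta).
\]
Then $0\le\beta\le C\le W$, so $M^2W^2\le T\le2M^2W^2$. The layer has $O(WM)$ rows and columns, which gives the time bound. Averaging~\eqref{eq.convex} over the tests yields
\begin{equation}\label{eq.avg}
\avg_e S_e(L_e(f))=\beta-\rej(f)+Q(\mu)-Q(1/2).
\end{equation}
Note also that a gadget of test $e$ has exactly $L_e(f)$ rows whose label $v$ satisfies $f(v)=1$.

\smallskip
\noindent(a) Let $f$ be balanced and pass all tests. Select the extra row, the $WM$ main rows whose label has $f(v)=1$, and the $WM$ main columns whose label has $f(v)=0$. In each gadget, select either its $L_e(f)$ rows whose label has $f(v)=1$ or its $\theta$ columns, whichever are more numerous. All entries in selected rows and selected columns are $+1$, so this is a factoring. If it contains $aM$ gadget rows and $bM$ gadget columns, then $a+b=\beta$ by~\eqref{eq.avg}. Its saving is $M^2(W+a)(W+b)\ge T$.

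\smallskip
\noindent(b) Let $(I,J)$ be any factoring. Suppose first that some column of $J$ equals $-1$ on $I$. A column has at most $2WM/N+CM$ entries equal to $-1$, and there are at most $2WM+CM$ columns. Since $N\ge8$ and $C\le W/16$,
\[
\sav(I,J)\le\tfrac5{16}\cdot\tfrac{33}{16}\,M^2W^2<\tfrac34T\le(1-\rho)T .
\]

Otherwise all entries of $I\times J$ are $+1$. Define $f(v)=1$ if and only if some row of $I$ is labelled $v$. Let $\mu$ be the fraction of ones of $f$, and put $t=W(2\mu-1)$. Then $I$ contains at most $M(W+t)$ main rows. Every main column in $J$ has a label with $f(v)=0$, so $J$ contains at most $M(W-t)$ main columns.

Let $I$ contain $aM$ gadget rows and let $J$ contain $bM$ gadget columns. Then $a+b\le C$. No gadget contributes both a row and a column, so each contributes at most $\max(L_e(f),\theta)$. By~\eqref{eq.avg} and $Q'\le C/2$,
\[
a+b\le\beta-\frac1g+\frac{C|t|}{4W}.
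\]
The extra row, if present, is cancelled by the $-1$ in the saving. Therefore
\begin{align*}
\sav(I,J)/M^2&\le(W+t+a)(W-t+b)\\
&=W^2+W(a+b)+t(b-a)-t^2+ab\\
&\le W^2+W\beta-W/g+\bigl(\tfrac54C|t|-t^2\bigr)+\tfrac14C^2\\
&\le W^2+W\beta-C^2 .
\end{align*}
The last step uses $W/g=2C^2$ and $\frac54C|t|-t^2\le\frac{25}{64}C^2$. Finally, $\rho=C^2/(2W^2)$, so $M^2C^2\ge\rho T$ and $\sav(I,J)\le(1-\rho)T$. \qed

\medskip
\noindent\textbf{Theorem~\ref{thm.np}.} \emph{Optimal $k$-factoring is NP-hard, already for $k=1$ and a fully connected layer.}

\begin{proof}
Take a 3CNF formula on $n\ge4$ variables, and let $V$ consist of these variables and $n$ spare positions. For each ordered triple in $V^3$, make one test that queries this triple and checks every clause whose variables all occur in it. The system is pairwise uniform.

A satisfying assignment passes all tests, and the spare positions can be filled so that the table is balanced. If the formula is unsatisfiable, every table fails at least one of the $M=(2n)^3$ tests. Lemma~\ref{lem.reduction} with $d=3$ and $g=M$ thus gives, in polynomial time, a layer with $\opt\ge T$ exactly when the formula is satisfiable. \qed
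\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem.identity}.}
Suppose that $\Phi$ is satisfiable. Extend a satisfying assignment to a polynomial $A(x)$ of degree at most $s$. Then
\[
G(x)=\prod_{j=1}^3\bigl(A(u_j(x))+\sigma_j(x)\bigr)
\]
has degree at most $3s^2=D$ and vanishes on $H$. Every monomial of $G$ is crowded. Otherwise, take an inclusion-minimal monomial of $G$ that is not crowded. Its indicator vector lies in $H$, and no other monomial of $G$ is nonzero there, so $G$ would equal $1$ at that point.

In each monomial of $G$, replace one product of two variables from the same block by the coordinate of $y$ at which $h$ lists this product. The result is a polynomial $B(x,y)$ of degree at most $D$ with $B(x,0)=0$ and $B(x,h(x))=G(x)$. It does not involve the last coordinate $y_*$ of $y$. Put
\[
F(x,y)=A(x)+B(x,y)+y_* .
\]
Flipping $y_*$ flips $F$, so $F$ is balanced. The last coordinate of $h$ is $0$, so $F(x,0)=A(x)$ and $F(x,h(x))=A(x)+G(x)$. Hence $R_F=G+G=0$.

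Now suppose that $\Phi$ is unsatisfiable and that $F$ has degree at most $D$. The assignment $F(\cdot,0)$ violates the clause at some $x\in H$. As $h(x)=0$, the first two terms of~\eqref{eq.residual} cancel there, and $R_F(x)=1$. So $R_F$ is a nonzero polynomial of degree at most $\max(2D,3sD)=3sD$. Choose one of its monomials of maximum degree. However the variables outside this monomial are fixed, the monomial survives, so at least one of the at most $2^{3sD}$ settings of its own variables gives $R_F=1$. \qed

\subsubsection*{Proof of Lemma~\ref{lem.correct}.}
(a) The equation $f_Y(p)=f(p)$ says that $\sum_\omega f(p+Y\omega)=0$, where $\omega$ ranges over all of $\F^{D+1}$. This sum is the coefficient of $\omega_1\cdots\omega_{D+1}$ in $f(p+Y\omega)$, so it vanishes if $f$ has degree at most $D$.

Conversely, suppose that $f$ has monomials of degree greater than $D$, and take an inclusion-minimal one. Let the columns of $Y$ be the unit vectors of $D+1$ of its variables, and let $p$ be the indicator vector of its remaining variables. By minimality, no other monomial contributes to the coefficient, which is therefore $1$.

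\smallskip
\noindent(b) Fix $p$, and let $Y,Y'$ be independent uniform matrices. Exchanging the order of summation gives
\[
\sum_{\omega\ne0}f_{Y'}(p+Y\omega)=\sum_{\nu\ne0}f_Y(p+Y'\nu).
\]
Each point $p+Y\omega$ with $\omega\ne0$ is uniform and independent of $Y'$. So the left side equals $f_Y(p)$ except with probability at most $K\delta$. In the same way, the right side equals $f_{Y'}(p)$ except with probability at most $K\delta$. By averaging, some fixed $Y'$ satisfies $\Pr_Y[f_Y(p)\ne f_{Y'}(p)]\le2K\delta$. Define $F(p)=f_{Y'}(p)$ for such a $Y'$.

It remains to bound the degree of $F$. Fix any $p$ and $Y$. Choose independent uniform matrices $Z_0,\dots,Z_{D+1}$, and put $Z(\omega)=Z_0+\sum_{i=1}^{D+1}\omega_iZ_i$. For each $\omega$ the matrix $Z(\omega)$ is uniform, so
\begin{equation}\label{eq.rows}
F(p+Y\omega)=\sum_{\nu\ne0}f\bigl(p+Y\omega+Z(\omega)\nu\bigr)
\end{equation}
fails with probability at most $2K\delta$. For each $\nu\ne0$, we can write $p+Y\omega+Z(\omega)\nu=p''+Y''\omega$, where $p''=p+Z_0\nu$ and the $i$-th column of $Y''$ is that of $Y$ plus $Z_i\nu$. Here $p''$ and $Y''$ are uniform and independent, so
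\begin{equation}\label{eq.cols}
\sum_\omega f\bigl(p+Y\omega+Z(\omega)\nu\bigr)=0
\end{equation}
fails with probability $\delta$. Since $2K^2\delta+K\delta<1$, some choice of the $Z_i$ satisfies all equations~\eqref{eq.rows} and~\eqref{eq.cols}. Summing~\eqref{eq.rows} over $\omega$ and using~\eqref{eq.cols} gives $\sum_\omega F(p+Y\omega)=0$. As $p$ and $Y$ were arbitrary, $F$ has degree at most $D$ by (a). \qed

\subsubsection*{Proof of Lemma~\ref{lem.tests}.}
A test is specified by $O(r)=O(n^{2/s})$ bits, and the polynomials $u_j,\sigma_j$ can be computed by interpolation in time $2^{O(r)}$. This gives the time bound.

For pairwise uniformity, condition on $x$. The queries fall into six independent groups, one for each matrix, so it suffices to consider two queries of one group. Two queries $p+Y_0\omega$ and $p+Y_0\omega'$ with $\omega\ne\omega'$ are uniform and independent, because $p$ and $Y_0(\omega+\omega')$ are. In the other groups the queries are $p_i+Y_i\omega$ with $\omega\ne0$. Distinct nonzero vectors over $\F$ are linearly independent, so their images under $Y_i$ are uniform and independent.

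If $\Phi$ is satisfiable, take the balanced table $F$ of Lemma~\ref{lem.identity}. By Lemma~\ref{lem.correct}(a), $F_Y=F$ for every $Y$. So~\eqref{eq.t1} always holds, and~\eqref{eq.t2} is the equation $R_F(x)=0$.

Let $\Phi$ be unsatisfiable, and suppose that $\rej(f)<1/g$. Then~\eqref{eq.t1} fails with probability $\delta<1/g<1/(3K^2)$, and Lemma~\ref{lem.correct}(b) supplies a polynomial $F$ of degree at most $D$. For each $x$, the five values $f_{Y_i}(p_i)$ all equal $F(p_i)$ except with probability at most $10K\delta$. By Lemma~\ref{lem.identity}, equation~\eqref{eq.t2} therefore fails with probability at least
\[
2^{-3sD}-10K\delta\ \ge\ \frac{11K^2-10K}{g}\ \ge\ \frac1g ,
\]
a contradiction. \qed

\medskip
\noindent\textbf{Theorem~\ref{thm.ptas}.} \emph{Suppose that $k$-factoring has a PTAS, even just for $k=1$ and fully connected layers. Then for every $\epsilon>0$, SAT instances of size $n$ can be decided in time $2^{n^\epsilon}$. The algorithm is deterministic if the PTAS is, and probabilistic if the PTAS is probabilistic.}

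\begin{proof}
Fix an integer $s>2/\epsilon$. Convert the SAT instance in the standard way into an equisatisfiable 3CNF formula with $O(n)$ variables and clauses. Apply Lemma~\ref{lem.tests}, whose system has $N=2^r\ge8$ positions, and then Lemma~\ref{lem.reduction}. The numbers $d$, $g$ and $\rho$ depend only on $s$. In deterministic time $2^{O(n^{2/s})}$ we obtain a fully connected layer with $\opt\ge T$ if the instance is satisfiable, and $\opt\le(1-\rho)T$ if it is not.

Run the PTAS with accuracy $\rho/2$, and accept exactly when the returned saving exceeds $(1-\rho)T$. The answer is correct whenever the PTAS meets its guarantee, and no other step uses randomness. The total time is $2^{O(n^{2/s})}$, which is at most $2^{n^\epsilon}$ for all sufficiently large $n$. The finitely many smaller instances are handled by table lookup. \qed
\end{proof}

\end{document}
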